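# Learning Order-$k$ Set Twisters from $2k$ Sequence Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Set Twister of Zhou, Rao and Ribeiro represents order-$k$ interactions in a sequence by multiplying $M$ pooled features. It was proposed to make such interactions easier to learn, but its theory concerns only what it can represent. We prove a learning guarantee. Suppose that the elements are i.i.d., the unknown features span an incoherent subspace of $d$ known orthonormal functions, the readout is linear, and the labels are real with a noise variance that does not depend on the elements. If the data contain any $2k$ distinct sequence lengths, a spectral algorithm learns the target from $O(d\log d)$ examples in time $O(d^3\log d)$. The hidden factor is large and depends on $k$, $M$, the incoherence, the longest length, the accuracy and the confidence. The exponent of $d$ depends on none of them. The number of lengths is optimal within a factor of two for statistical query algorithms: given only the lengths $1,\dots,k$, they have cost $d^{\Omega(k)}$. Correlational queries have this cost whatever lengths are available.

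## 1 Introduction

This paper asks whether a permutation-invariant function with high-order interactions can be learned efficiently when labels are attached only to whole sequences. The question arises whenever a property of a node is predicted from the features of its neighbors. The learner must discover both what to measure on each neighbor and how to combine the measurements.

DeepSets (Zaheer et al. 2017) pools learned features and leaves all interactions to a readout network. Zhou, Rao and Ribeiro (2021) argued that this makes interactions hard to learn. They introduced the Set Twister, which forms order-$k$ products of $M$ pooled features. Their analysis expands a $k$-ary function in an orthogonal basis, and they suggest that a few features learned from data can replace a long expansion. They do not address whether such features can be found efficiently.

There is reason to doubt that they can. If the features lie in the span of $d$ basis functions, the target is a low-rank tensor of order $k$ and side about $d$. It has $O(d)$ parameters for fixed $M$ and $k$, but regression on all monomials uses about $d^k$. Over a finite vocabulary, sequences of length $k$ can encode tensor completion, for which the known polynomial-time algorithms need about $d^{k/2}$ random entries (Barak and Moitra 2016; Montanari and Sun 2018).

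A set function differs from a tensor in one useful way: the same function is evaluated on sequences of different lengths. We show that this removes $k$ from the exponent of $d$.

**Contributions.** We give an algorithm that learns order-$k$ twisters from any $2k$ distinct lengths, with a number of examples nearly linear in $d$ (Theorem 1). It assumes i.i.d. training elements, a known orthonormal basis, incoherent features, and label noise whose variance does not depend on the elements. The element distribution is otherwise arbitrary, and the coefficients need not be generic or well conditioned. The mechanism is that moments of the label are polynomials in the reciprocal of the length. Suitable coefficients of these polynomials expose the hidden features through $d\times d$ matrices.

We complement this with three statistical query lower bounds. The guarantee fails with only $k$ lengths, and it fails if labels are used only through correlations (Theorem 2). It also fails for DeepSets with an unrestricted continuous readout (Proposition 1).

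## 2 The Learning Algorithm

Let $\mu$ be a probability distribution on elements. Let $\gamma=(\gamma_1,\dots,\gamma_d)$ be known functions with
$$\mathbb E_\mu\gamma=0,\qquad \mathbb E_\mu\gamma\gamma^\top=I_d .$$
For a sequence $\mathbf h=(h_1,\dots,h_n)$ put $\bar\gamma(\mathbf h)=\frac1n\sum_i\gamma(h_i)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\Pi_V$ for orthogonal projection onto $V$. For a polynomial $Q$, we write $\|Q\|$ for its supremum norm on the unit ball, and $\|Q\|_U$ for its supremum norm on the unit ball of a subspace $U$.

**Definition 1 (Twister targets).** For integers $k,M\ge1$ and a real $\kappa\ge1$, the class $\mathcal T(k,M,\kappa)$ consists of the functions $f(\mathbf h)=P(\bar\gamma(\mathbf h))$ such that:

- $P$ is a polynomial on $\mathbb R^d$ of degree at most $k$, and $\|P\|\le1$;
- $P=P\circ\Pi_V$ for a subspace $V$ of dimension at most $M$;
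- $|\Pi_V\gamma(x)|\le\kappa$ for $\mu$-almost every $x$.

Both $P$ and $V$ are unknown to the learner. To see the connection with the architecture, take scalar features $\phi_a=b_a+\langle v_a,\gamma\rangle$. Their Set Twister representation, divided by $n^k$, is
$$\sum_{a_1\le\dots\le a_k}\alpha_{a_1,\dots,a_k}\prod_{l=1}^k\Big(\frac1n\sum_{i=1}^n\phi_{a_l}(h_i)\Big).$$
This equals $P(\bar\gamma(\mathbf h))$ with $V=\operatorname{span}(v_1,\dots,v_M)$. Vector features with a linear readout are included by counting their coordinates in $M$. A polynomial readout of the normalized representation is included by multiplying $k$ by its degree.

On a vocabulary of $d+1$ tokens with known frequencies, the basis can be complete, so the features form an embedding table. The last condition of Definition 1 is then the incoherence condition of matrix completion.

**Definition 2 (Examples).** An example of length $n$ is a pair $(\mathbf h,Y)$ with $\mathbf h\sim\mu^n$ and $Y=f(\mathbf h)+\xi$. We assume that $\mathbb E[\xi\mid\mathbf h]=0$, that $\mathbb E[\xi^4\mid\mathbf h]\le1$, and that $\mathbb E[\xi^2\mid\mathbf h]$ depends only on $n$. The learner receives independent examples at lengths $1\le n_1<\dots<n_{2k}$. Throughout,
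$$A=2kM\kappa\, n_{2k}.$$

For $u\in\mathbb R^d$ define the weights $w_m=\prod_{i=m}^n(1+\langle u,\gamma(h_i)\rangle)$. For a polynomial $Q=Q\circ\Pi_V$ of degree at most $2k$, set $\mathcal B_nQ(u)=\mathbb E[Q(\bar\gamma(\mathbf h))\,w_1]$. Appendix A.2 shows that there are polynomials $\mathcal L_lQ$, independent of $n$, with
$$\mathcal B_nQ=\sum_{l=0}^{2k-1}n^{-l}\,\mathcal L_lQ,\qquad \mathcal L_0Q=Q.\tag{1}$$
Lagrange interpolation at the points $1/n_i$ therefore gives known numbers $c_{l,i}$ such that
$$\mathcal L_lQ=\sum_{i=1}^{2k}c_{l,i}\,\mathcal B_{n_i}Q.\tag{2}$$

Given a current predictor $\hat f$, the algorithm uses three statistics of an example:
$$\begin{aligned}
S_n^{(0)}(u)&=Yw_1,\qquad S_n^{(1)}(u)=nY\gamma(h_1)\,w_2,\\
S_n^{(2)}(u)&=\tbinom n2\,(Y-\hat f(\mathbf h))^2\big(\gamma(h_1)\gamma(h_2)^\top+\gamma(h_2)\gamma(h_1)^\top\big)w_3,
\end{aligned}$$
with $S_1^{(2)}=0$. By (2) and the symmetry of $f$,
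$$P(u)=\sum_ic_{0,i}\,\mathbb ES^{(0)}_{n_i}(u),\qquad \nabla P(u)=\sum_ic_{0,i}\,\mathbb ES^{(1)}_{n_i}(u).$$
For $1\le j\le k$ we also define $H_j(u)=\sum_ic_{j-1,i}\,\mathbb ES^{(2)}_{n_i}(u)$.

These quantities are evaluated on small grids. For a subspace $U$ with a chosen orthonormal basis $e_1,\dots,e_r$, let
$$\mathcal G(U)=\Big\{\frac1{kA}\sum_a\alpha_ae_a:\ \alpha\in\mathbb Z_{\ge0}^r,\ \sum_a\alpha_a\le k\Big\}.$$

**Definition 3 (The algorithm).** Given $\varepsilon\in(0,1)$, set
$$\Lambda=A^{c_1k},\quad \lambda_j=\Lambda^{(k-j)^2},\quad \tau=\varepsilon A^{-c_2k^3},\quad T=\lceil8M\log(1/\tau)\rceil,\quad \eta=\tau^3/\sqrt T,$$
where $c_1$ and then $c_2$ are sufficiently large absolute constants. Every estimate below is computed to accuracy $\eta$ from fresh examples. Start with an empty list of vectors and repeat the following at most $T$ times.

1. **Fit.** Let $\Gamma=\sum\hat g\hat g^\top$, summed over the list. Let $W$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\tau^2$, and let $e_1,\dots,e_r$ be an orthonormal basis of $W$. Abort if $r>M$. Estimate $P$ on $\mathcal G(W)$ and interpolate by a polynomial $\hat p$ of degree at most $k$ in these $r$ coordinates. Let $\hat\phi_a$ be $\langle e_a,\gamma\rangle$ clipped to $[-\kappa,\kappa]$, and put $\hat f(\mathbf h)=\hat p\big(\frac1n\sum_i\hat\phi(h_i)\big)$.
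2. **Probe.** Set $U=\{0\}$ and do the following $2M$ times, stopping early if $U=\mathbb R^d$. Compute symmetric estimates $\hat H_j(u)$ for $1\le j\le k$ and $u\in\mathcal G(U)$. Choose $j$, $u$ and a unit vector $v\perp U$ that maximize $\lambda_j^2\,|v^\top\hat H_j(u)v|$. Add $v$ to $U$.
3. **Extend.** Estimate $\nabla P$ on $\mathcal G(W+U)$. If every estimate is within $2\tau$ of $W$, return $\hat f$. Otherwise append one that is not to the list.

The output is itself a normalized twister of order $k$, with at most $M$ learned features and one constant feature.

**Single-hop prediction:** When $\mathbf h$ lists the neighbors of a node, its length is the node's degree. The requirement on lengths is then that the labeled nodes include enough examples of $2k$ different degrees. Independence of neighbors is needed only in training. The guarantee below allows dependent neighbors at test time.

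**Computational complexity:** The algorithm never forms a tensor of order greater than two in the ambient dimension. Order-$k$ polynomials appear only on subspaces of dimension at most $3M$.

## 3 Analysis of the Learning Algorithm

Theorem 1 is the main result, and Theorem 2 shows that its two main ingredients are needed. All proofs are in the supplementary material.

**Theorem 1.** *Let $f\in\mathcal T(k,M,\kappa)$, let $\varepsilon,\delta\in(0,1)$, and let examples be drawn as in Definition 2 at any $2k$ distinct lengths. The algorithm uses*
$$A^{O(k^3)}\,\varepsilon^{-7}\,d\log(2d/\delta)$$
*examples of each length and $A^{O(k^3)}\varepsilon^{-7}d^3\log(2d/\delta)$ operations. With probability at least $1-\delta$, it returns $\hat f$ such that*
$$\mathbb E\big(f(\mathbf h)-\hat f(\mathbf h)\big)^2\le\varepsilon^2$$
*for every $n\ge1$ and every joint law of $(h_1,\dots,h_n)$ whose marginals all equal $\mu$.*

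We count a real arithmetic operation, an elementary function or an evaluation of a basis function as one operation. A symmetric eigendecomposition counts as $O(d^3)$.

Our lower bounds are in the statistical query model (Kearns 1998). A query specifies a length and a function $g(\mathbf h,Y)\in[-1,1]$, and receives its expectation up to an error $\theta$, the tolerance. A *correlational* query instead asks for $\mathbb E[Yg(\mathbf h)]$ with $|g|\le1$. Such queries are the usual idealization of gradient training on the squared loss.

We measure the cost of $q$ queries by $q/\theta^2$. With all parameters except $d$ fixed, our algorithm can be run with $O(d^2)$ queries of tolerance $\Omega(d^{-2})$ (Appendix A.5).

**Theorem 2.** *Let $k\ge2$, let $m\ge2$ be a power of two, and let $\mu$ be uniform on $km$ tokens, so that $d=km-1$. There is a family in $\mathcal T(k,k,\sqrt k)$, each member a single product of $k$ pooled features, with the following property. Suppose an algorithm learns every member to root mean square error $e^{-k/2}/2$ under $\mu^k$, with probability at least $1/2$, from noiseless labels and either*

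*(a) statistical queries at the lengths $1,\dots,k$, or*

*(b) correlational queries at arbitrary lengths.*

*Then $q/\theta^2\ge\frac12(m-1)^k-1$.*

Thus the number of distinct lengths that guarantees an exponent independent of $k$ lies, for large $k$, between $k+1$ and $2k$. The bound in (b) also holds for general queries when $Y\in\{-1,1\}$ has conditional mean $f(\mathbf h)$. The assumption on the noise variance in Definition 2 therefore cannot simply be dropped.

The difficulty behind Theorem 1 is finding a point at which $P$ has a useful gradient. Every gradient lies in $V$. But if $P$ vanishes to high order at the origin, its gradient at a random unit vector can be as small as $d^{-(k-1)/2}$. The same problem can recur for the residual after some features have been learned. The next lemma shows that the squared residual still produces a signal whose size does not depend on $d$.

Write $a\lesssim b$ for $a\le A^{ck}b$, where $c$ is an absolute constant independent of $c_1$ and $c_2$. For a polynomial $R$, let $R(u+z)=\sum_jR_j^u(z)$ be its expansion into homogeneous parts of degree $j$ in $z$.

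**Lemma 1.** *Let $V$ be as in Definition 1, let $R=R\circ\Pi_V$ have degree at most $k$, and let $|u|\le1/A$. For each $1\le j\le k$ there is a symmetric matrix $G_j(u)=\Pi_VG_j(u)\Pi_V$ such that*
$$\big\|\nabla^2\mathcal L_{j-1}(R^2)(u)-G_j(u)\big\|\lesssim\sum_{\substack{i+l\le2j\\(i,l)\ne(j,j)}}\|R_i^u\|\,\|R_l^u\|,\tag{3}$$
$$\|G_j(u)\|\ge\frac{\|R_j^u\|^2}{2M},\tag{4}$$
$$|G_j(u)e|\lesssim\|R_j^u\|\,\|\partial_eR_j^u\|\quad\text{for every unit vector }e.\tag{5}$$

Every error term in (3) has a factor of order lower than $j$. If $R$ vanishes to order exactly $j$ at $u$, the Hessian in (3) is therefore nonzero and supported on $V$. The weights $\lambda_j$ make this observation stable when the lower orders are small but nonzero. Inequality (5) ensures that the signal points away from the directions already found.

**Lemma 2.** *Let $R$ be as in Lemma 1. Suppose the Probe step is run with symmetric matrices satisfying $\|\hat H_j(u)-\nabla^2\mathcal L_{j-1}(R^2)(u)\|\le\zeta$. Then the subspace $U$ it produces satisfies*
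$$\|R\|\le(k+1)\,\Lambda^{k^2}\max\big(\|R\|_U,\sqrt\zeta\big).$$

So a residual that is large somewhere on the unit ball of $\mathbb R^d$ is detectably large on a computable subspace of dimension at most $2M$. The Extend step then finds a missing feature among the gradients of $P$.

Bounded order is what ties the lengths together in (1). An unrestricted readout can be hard at all the training lengths at once.

**Proposition 1.** *For every finite set of odd lengths with minimum $n_0$, there is a continuous $\rho:[-1,1]\to[-1,1]$ with the following property. Let $m$ be sufficiently large and let $\mu$ be uniform on $[m]$. Consider the one-feature DeepSets targets*
$$\mathbf h\mapsto\rho\Big(\frac1n\sum_is(h_i)\Big),\qquad s\in\{-1,1\}^m.$$
*Learning them to root mean square error $1/2$ under $\mu^{n_0}$, with probability at least $1/2$, from statistical queries at the given lengths requires $q/\theta^2\ge m^{n_0/3}/8$.*

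The readout depends on the set of lengths. The proposition compares two classes of targets and makes no claim about training either architecture by gradient descent.

## 4 Related Work

**Permutation-invariant models.** Much of the theory of DeepSets and Janossy pooling (Murphy et al. 2019) concerns the latent dimension needed for approximation (Wagstaff et al. 2022; Zweig and Bruna 2022; Syed, Nambiar and Siegel 2026). Another line studies generalization across input sizes (Díaz et al. 2025; Levin and Chandrasekaran 2026; Tahmasebi and Weber 2026). Here variation in size serves as a computational resource. The closest feature-learning result for sets that we know is that of Zweig and Bruna (2024). They analyze gradient flow for one planted feature under a special input distribution, with a rate governed by an information exponent.

**Polynomials of few directions.** Chen and Meka (2020) learn polynomials of a few linear projections of a Gaussian vector, with sample complexity nearly linear in the dimension. From their work we take the plan of finding directions one at a time in matrices weighted by a nonlinear function of the label. Such matrices go back to Li (1992). Damian et al. (2024) and Damian, Lee and Bruna (2025) characterize the power of label transformations for Gaussian inputs.

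Those analyses rely on Gaussian structure, which an average of a few tokens does not have. Theorem 1 uses several lengths in its place. It does not contain the Gaussian results, which use one input distribution and unbounded features.

Arpe and Mossel (2010) showed that examples from several product distributions make juntas easier to learn. Cornacchia, Mikulincer and Mossel (2025) obtain related gains from random shifts. In our setting the element distribution never changes, and Theorem 2(b) shows that changing the length does not help correlational methods.

**Expansions and reweighting.** Expansion (1) is classical for statistics of an empirical measure (von Mises 1947), and extrapolation in $1/n$ underlies the jackknife (Quenouille 1956). The jackknife discards the higher coefficients as bias, whereas we read the features from them. Reweighted second moments appear in Fourier PCA (Goyal, Vempala and Xiao 2014). Our termination argument uses the determinant potential familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári 2011). The lower bounds use the orthogonality method of Blum et al. (1994).

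## 5 Conclusion

Under Definitions 1 and 2, a Set Twister of any fixed order and number of features can be learned from nearly linearly many examples in the size of the basis, once $2k$ lengths are observed. With only $k$ lengths, statistical query algorithms can have cost $d^{\Omega(k)}$. This gives a precise form to the learnability that motivated the architecture.

The factor $A^{O(k^3)}$ makes the stated bound impractical, and we report no experiments. We leave open the exact number of lengths required, the case of a single long length, and training on dependent neighborhoods.

# Supplementary Material

## A Proof of results

### A.1 Tools

We use one published concentration result.

**Theorem 3 (Minsker 2018).** *Let $X_1,\dots,X_N$ be i.i.d. symmetric $p\times p$ random matrices with $\|\mathbb EX_1^2\|\le\sigma^2$. Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied to eigenvalues, and $\omega=\sigma^{-1}\sqrt{2\log(2p/\delta)/N}$. With probability at least $1-\delta$,*
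$$\Big\|\frac1{N\omega}\sum_i\psi(\omega X_i)-\mathbb EX_1\Big\|\le\sigma\sqrt{\frac{2\log(2p/\delta)}N}.$$

This also applies to a random vector $X$ with $\mathbb E|X|^2\le\sigma^2$, through the matrix $\left(\begin{smallmatrix}0&X^\top\\X&0\end{smallmatrix}\right)$.

We also need two elementary facts about polynomials.

**(F1)** Let $Q$ have degree at most $2k$. Each homogeneous part of $Q$, and the symmetric multilinear form associated with it, has norm at most $C^k\|Q\|$ for an absolute constant $C$. This follows from the exponential bound on the coefficients of a univariate polynomial bounded on $[-1,1]$, together with the polarization formula. After enlarging $C$,
$$|Q(z)|+|\nabla Q(z)|\le C^k\|Q\|(1+|z|)^{2k}.$$

**(F2)** Let $\dim U\le3M$. The grid $\mathcal G(U)$ has at most $(3M+1)^k$ points, all of norm at most $1/A$. Data on the grid, with values in any normed space, have a unique interpolant $Q$ on $U$ of degree at most $k$, and
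$$\|Q\|_U\lesssim\max_{u\in\mathcal G(U)}|Q(u)|.$$
Indeed, in the grid coordinates $\alpha$, Newton's formula reads $Q=\sum_{|\beta|\le k}\Delta^\beta Q(0)\binom\alpha\beta$. Each finite difference has norm at most $2^k$ times the maximum on the grid. On the unit ball $|\alpha_a|\le kA$, so $|\binom\alpha\beta|\le(2kA)^k$.

### A.2 Proof of (1) and (2)

The signed measure $\nu_u=(1+\langle u,\gamma\rangle)\mu$ has mass $1$ and total variation at most $1+|u|$. It satisfies $\int\gamma\,d\nu_u=u$, and $\mathcal B_nQ(u)=\int Q(\bar\gamma)\,d\nu_u^n$.

Constants satisfy (1). By linearity it remains to treat $Q$ homogeneous of degree $1\le D\le2k$. Let $\tilde Q$ be its symmetric multilinear form. Then
$$Q(\bar\gamma)=n^{-D}\sum_{\iota:[D]\to[n]}\tilde Q\big(\gamma(h_{\iota(1)}),\dots,\gamma(h_{\iota(D)})\big).$$
Each term is bounded, because it depends only on the vectors $\Pi_V\gamma(h_i)$. Its integral is a polynomial in $u$ that depends only on the partition of $[D]$ into the fibers of $\iota$.

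A partition with $b$ blocks arises from $(n)_b=n(n-1)\cdots(n-b+1)$ maps. The ratio $(n)_b/n^D$ is a polynomial in $1/n$ of degree at most $D-1$. Its constant term is $1$ if $b=D$ and $0$ otherwise. For $b=D$ the integral is $Q(u)$. This proves (1).

Equation (2) follows by interpolation. The nodes $1/n_i$ lie in $(0,1]$ and are at least $n_{2k}^{-2}$ apart, so
$$|c_{l,i}|\le(2n_{2k}^2)^{2k}\lesssim1.\tag{6}$$

### A.3 Proof of Lemma 1

Put $y(x)=\Pi_V(\gamma(x)-u)$ and $\Sigma=\int yy^\top d\nu_u$. Then $|y|\le2\kappa$ and $\int y\,d\nu_u=0$. For a unit vector $v\in V$,
$$v^\top\Sigma v=1+\mathbb E_\mu\big[\langle v,\gamma\rangle^2\langle u,\gamma\rangle\big]-\langle v,u\rangle^2.$$
Since $A\ge4\kappa$, the middle term has absolute value at most $\kappa|u|\le1/4$, and the last is at most $1/16$. Hence
$$\tfrac12\Pi_V\preceq\Sigma\preceq2\Pi_V.$$
Let $Z\sim N(0,\Sigma)$ and define
$$G_j(u)=\mathbb E\,\nabla^2\big[(R_j^u)^2\big](Z).$$
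Since $R_j^u=R_j^u\circ\Pi_V$, this matrix is supported on $V$.

*Proof of (3).* Let $\bar y=\frac1n\sum_iy(h_i)$, so that $R(\bar\gamma)^2=\sum_{i,l}(R_i^uR_l^u)(\bar y)$. Fix one product $Q=R_i^uR_l^u$. It is homogeneous of degree $D=i+l$, and $\|Q\|\le\|R_i^u\|\|R_l^u\|$. For $n\ge2$ and unit vectors $a,a'$, its contribution to $a^\top\nabla^2\mathcal B_n(R^2)(u)\,a'$ is
$$n(n-1)\int Q(\bar y)\,\langle a,\gamma(h_1)\rangle\langle a',\gamma(h_2)\rangle\,d\mu(h_1)\,d\mu(h_2)\prod_{s=3}^nd\nu_u(h_s).$$

Expand $Q(\bar y)$ over maps $\iota:[D]\to[n]$ as in A.2. A term vanishes unless both $1$ and $2$ are in the image of $\iota$, because $\mathbb E_\mu\gamma=0$. It also vanishes if some other index occurs exactly once, because $\int y\,d\nu_u=0$. If a surviving term uses $b$ indices other than $1$ and $2$, then $2+2b\le D$.

With $t=1/n$, the contribution therefore equals
$$\sum_{0\le b\le(D-2)/2}\frac{(n)_{b+2}}{n^D}J_b=\sum_{0\le b\le(D-2)/2}J_b\,t^{D-b-2}\prod_{s=1}^{b+1}(1-st).\tag{7}$$
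Here $J_b$ does not depend on $n$. It is a sum of integrals, one for each partition of $[D]$ into two labeled nonempty blocks and $b$ unlabeled blocks of size at least two.

There are at most $D^D$ such partitions. By (F1) and $\mathbb E_\mu|\langle a,\gamma\rangle|\le1$, each integral has absolute value at most $C^k\|Q\|(2\kappa)^D2^b$. The product in (7) has coefficients of size at most $(b+2)!$. Thus every coefficient of (7) is $\lesssim\|Q\|$.

Since (7) holds for all $n\ge2$, its coefficient of $t^{j-1}$ is the contribution of $Q$ to $a^\top\nabla^2\mathcal L_{j-1}(R^2)(u)\,a'$. Every power of $t$ in (7) is at least $D/2-1$, so this coefficient is zero when $D>2j$.

When $D=2j$, the coefficient is $J_{j-1}$. In that sum the two labeled blocks are singletons and all other blocks are pairs. Using $\int y\,\langle a,\gamma\rangle\,d\mu=\Pi_Va$ and Wick's formula for Gaussian moments, we get
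$$J_{j-1}=D(D-1)\,\mathbb E\,\tilde Q(a,a',Z,\dots,Z)=a^\top\,\mathbb E\nabla^2Q(Z)\,a'.$$
The pair $(i,l)=(j,j)$ thus contributes exactly $G_j(u)$. Bounding the other pairs with $i+l\le2j$ gives (3).

*Proof of (4).* We may assume $R_j^u\neq0$. Gaussian integration by parts and Euler's identity give
$$\operatorname{tr}\big(\Sigma G_j(u)\big)=\mathbb E\big\langle Z,\nabla[(R_j^u)^2](Z)\big\rangle=2j\,\mathbb E\,R_j^u(Z)^2.$$
Choose a unit vector $v\in V$ with $|R_j^u(v)|=\|R_j^u\|$. Since $\Sigma\succeq vv^\top/2$, we can write $Z=gv/\sqrt2+Z'$ with $g$ standard normal and independent of $Z'$.

Given $Z'$, the variable $R_j^u(Z)$ is a polynomial in $g$ of degree $j$ with leading coefficient $2^{-j/2}R_j^u(v)$. Its top Hermite component gives
$$\mathbb E\,R_j^u(Z)^2\ge j!\,2^{-j}\|R_j^u\|^2\ge\tfrac12\|R_j^u\|^2.$$
On the other hand, $\operatorname{tr}(\Sigma G_j(u))\le2M\|G_j(u)\|$. This proves (4).

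*Proof of (5).* We have $G_j(u)e=2\,\mathbb E\,\nabla[R_j^u\,\partial_eR_j^u](Z)$. Apply (F1) and the Gaussian moment bound $\mathbb E(1+|Z|)^{2k}\le(CkM)^k\lesssim1$. ∎

### A.4 Proof of Lemma 2

Suppose the conclusion fails. Then the final subspace is not $\mathbb R^d$, so all $2M$ steps are performed. We show that each chosen vector satisfies $|\Pi_Vv|^2\ge3/4$. This is a contradiction, because for orthonormal vectors these quantities sum to at most $\dim V\le M$.

Fix a step, and let $U$ be the subspace at its start. For $0\le j\le k$ define
$$a_j=\sup_{u\in U,\ |u|\le1}\|R_j^u\|,\qquad b=\max_{0\le j\le k}\lambda_ja_j.$$
Taking $u=0$ shows that $b\ge\|R\|/(k+1)$. Since $a_0=\|R\|_U$ and the subspace only grows, our supposition gives
$$b>\Lambda^{k^2}\max(a_0,\sqrt\zeta).$$
In particular $b$ is attained at some index $j^*\ge1$, and $\lambda_j^2\zeta\le b^2/\Lambda$ for all $j\ge1$.

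If $i+l\le2j$ and $(i,l)\ne(j,j)$, then
$$(k-i)^2+(k-l)^2-2(k-j)^2=(j-i)^2+(j-l)^2+2(k-j)(2j-i-l)\ge1.$$
For all such pairs it follows that
$$\lambda_j^2a_ia_l\le b^2/\Lambda.\tag{8}$$

Write $\tilde G_j(u)=\lambda_j^2G_j(u)$. We establish three bounds. First, (3) and (8) give, for every $j\ge1$ and $u\in\mathcal G(U)$,
$$\|\lambda_j^2\hat H_j(u)-\tilde G_j(u)\|\lesssim b^2/\Lambda.$$

Second, let $e\in U$ be a unit vector. Comparing homogeneous parts gives
$$\partial_eR_j^u=\frac{d}{ds}R_{j-1}^{u+se}\Big|_{s=0}.$$
The point $u+se$ lies in the unit ball of $U$ for $|s|\le1/2$. Markov's inequality for polynomials therefore yields $\|\partial_eR_j^u\|\le2k^2a_{j-1}$. By (5), and by (8) with $(i,l)=(j,j-1)$,
$$\|\tilde G_j(u)\Pi_U\|\lesssim b^2/\Lambda.$$

Third, apply (F2) to the polynomial map $u\mapsto R_{j^*}^u$. It gives a grid point $u^*$ with $a_{j^*}\lesssim\|R_{j^*}^{u^*}\|$. By (4),
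$$b^2\lesssim\|\tilde G_{j^*}(u^*)\|.$$

Let $B=A^{ck}$ bound the three implied factors. Choose $c_1$ so that $\Lambda\ge16B^2$, and put $\beta=b^2/(16B)$. The first two norms are then at most $\beta$, and the third is at least $16\beta$.

Let $m(j,u)$ be the maximum of $\lambda_j^2|v^\top\hat H_j(u)v|$ over unit vectors $v\perp U$. Compressing $\tilde G_j(u)$ to $U^\perp$ changes it by at most $2\beta$ in norm. Hence
$$m(j,u)\ge\|\tilde G_j(u)\|-3\beta.$$
The triple $(j,u,v)$ chosen by the algorithm therefore has value $m\ge13\beta$. It satisfies
$$m-\beta\le|v^\top\tilde G_j(u)v|\le\|\tilde G_j(u)\|\,|\Pi_Vv|^2\le(m+3\beta)\,|\Pi_Vv|^2.$$
Thus $|\Pi_Vv|^2\ge12/16$, as required. ∎

### A.5 Proof of Theorem 1

Assume first that every estimate has error at most $\eta$. Sampling is treated in Step 5.

*Step 1: the learned features are close to $V$.* Every gradient of $P$ lies in $V$, so each listed vector $\hat g_s$ is within $\eta$ of $V$. By the definition of $W$, a unit vector $e\in W$ can be written as $\sum_s\alpha_s\hat g_s$ with $|\alpha|\le1/\tau$. The list has at most $T$ entries, so
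$$|e-\Pi_Ve|\le\eta\sqrt T/\tau=\tau^2.\tag{9}$$
In particular $\Pi_V$ is injective on $W$. Hence $r\le M$ and the algorithm does not abort.

*Step 2: the residual is close to a polynomial on $V$.* Let $p(z)=P(\sum_az_ae_a)$. By (F2), $\|\hat p-p\|\lesssim\eta$, and so $\|\hat p\|\lesssim1$. By (F1), $\hat p$ and its gradient are $\lesssim1$ on $[-\kappa,\kappa]^r$. Define, for the analysis only,
$$\tilde P(u)=\hat p\big(\langle\Pi_Ve_1,u\rangle,\dots,\langle\Pi_Ve_r,u\rangle\big),\qquad R=P-\tilde P.$$
Then $R=R\circ\Pi_V$ has degree at most $k$. By (9),
$$\|\tilde P-P\circ\Pi_W\|\lesssim\tau^2.\tag{10}$$

The function $\langle\Pi_Ve_a,\gamma\rangle$ takes values in $[-\kappa,\kappa]$, so clipping $\langle e_a,\gamma\rangle$ can only move it closer. Thus
$$\|\hat\phi_a-\langle\Pi_Ve_a,\gamma\rangle\|_{L^2(\mu)}\le\tau^2.$$
Minkowski's inequality and the gradient bound on $\hat p$ give
$$\|\hat f(\mathbf h)-\tilde P(\bar\gamma(\mathbf h))\|_{L^2}\lesssim\tau^2.\tag{11}$$
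This holds at every length and for every joint law with marginals $\mu$.

The functions $f$, $\hat f$ and $\tilde P(\bar\gamma)$ are all $\lesssim1$ in absolute value almost surely. So (11) implies
$$\|(f-\hat f)^2-R(\bar\gamma)^2\|_{L^2}\lesssim\tau^2.$$
By Definition 2, $\mathbb E[(Y-\hat f)^2\mid\mathbf h]$ is $(f-\hat f)^2$ plus a constant. The constant contributes nothing to $\mathbb ES_n^{(2)}$, because $\mathbb E_\mu\gamma=0$.

At grid points and training lengths, $\mathbb Ew_m^2\le(1+A^{-2})^{n_{2k}}\le3$. By independence, $\langle a,\gamma(h_1)\rangle\langle a',\gamma(h_2)\rangle w_3$ has second moment at most $3$ for unit vectors $a,a'$. Cauchy–Schwarz now gives
$$\|\mathbb ES_n^{(2)}(u)-\nabla^2\mathcal B_n(R^2)(u)\|\lesssim\tau^2.$$
By (2) and (6), Lemma 2 applies with $\zeta\lesssim\tau^2$. Therefore
$$\|R\|\lesssim\Lambda^{k^2}(\|R\|_U+\tau).\tag{12}$$

*Step 3: a returned predictor is accurate.* Suppose the algorithm returns. Then $|\Pi_{W^\perp}\nabla P|\le3\tau$ on $\mathcal G(W+U)$. By (F2), it is $\lesssim\tau$ on the unit ball of $W+U$.

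Let $u$ be in the unit ball of $U$. The segment from $\Pi_Wu$ to $u$ lies in the unit ball of $W+U$ and is orthogonal to $W$. Integrating along it gives $|P(u)-P(\Pi_Wu)|\lesssim\tau$. With (10), this shows $\|R\|_U\lesssim\tau$, and then (12) gives $\|R\|\lesssim\Lambda^{k^2}\tau$.

Since $|\Pi_V\bar\gamma|\le\kappa$, (F1) gives $|R(\bar\gamma)|\lesssim\|R\|$. Combining this with (11),
$$\|f-\hat f\|_{L^2}\lesssim\Lambda^{k^2}\tau$$
at every length and for every law with marginals $\mu$. For $c_2$ large enough, the left side is at most $\varepsilon$.

*Step 4: the algorithm returns within $T$ rounds.* On $W^\perp$ the eigenvalues of $\Gamma$ are at most $\tau^2$. Appending a vector $\hat g$ with $|\Pi_{W^\perp}\hat g|>2\tau$ therefore multiplies $\det(I+\Gamma/\tau^2)$ by
$$1+\hat g^\top(\tau^2I+\Gamma)^{-1}\hat g\ge3.$$

For $c_2$ large enough, $T\le1/\tau$ and, by (F1), every listed vector has norm at most $1/\tau$. Suppose $T$ vectors are appended. Apply Hadamard's inequality in an orthonormal basis adapted to $V\oplus V^\perp$. The trace of $\Gamma$ on $V^\perp$ is at most $T\eta^2$, so
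$$3^T\le\det(I+\Gamma/\tau^2)\le(1+T\tau^{-4})^M\exp(T\eta^2/\tau^2)\le3\,(2\tau^{-5})^M.$$
But $3^T\ge\tau^{-8M}$, which exceeds the right side when $\tau\le1/2$. This is a contradiction.

*Step 5: sampling and running time.* Condition on all earlier estimates being accurate. The conditional fourth moments of $Y$ and $Y-\hat f$ given $\mathbf h$ are then $\lesssim1$. For vectors $x,x'$ we have
$$(xx'^\top+x'x^\top)^2\preceq2\big(|x'|^2xx^\top+|x|^2x'x'^\top\big).$$
Independence of the elements, together with $\mathbb E_\mu\gamma\gamma^\top=I$, $\mathbb E_\mu|\gamma|^2=d$ and $\mathbb Ew_m^2\le3$, gives
$$\mathbb E(S_n^{(0)})^2\lesssim1,\qquad\mathbb E|S_n^{(1)}|^2\lesssim d,\qquad\|\mathbb E(S_n^{(2)})^2\|\lesssim d.$$

The algorithm estimates at most $L$ expectations, where $L\lesssim T$. By Theorem 3 and (6), each reaches the required accuracy, with failure probability at most $\delta/L$, from $\lesssim d\eta^{-2}\log(4dL/\delta)$ fresh examples. A union bound over the first inaccurate estimate gives total failure probability at most $\delta$. The total number of examples is
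$$\lesssim T^2\tau^{-6}d\log(4dL/\delta)\lesssim\tau^{-7}d\log(2d/\delta).$$

Each example yields a matrix of rank at most two and is processed in $\lesssim d^2$ operations. There are $\lesssim T$ full eigendecompositions. Substituting the value of $\tau$ proves the theorem. ∎

*Implementation with statistical queries.* Each entry of each statistic has second moment $\lesssim1$. Truncating an entry at level $K$ therefore changes its mean by $\lesssim1/K$. Entrywise accuracy $\eta A^{-O(k)}/d$ suffices for all estimates. It is obtained with $K=A^{O(k)}d/\eta$ and tolerance $A^{-O(k)}(\eta/d)^2$, using $\lesssim Td^2$ queries.

### A.6 Proof of Theorem 2

We first record the standard counting argument.

**Lemma 3.** *Let $f_1,\dots,f_L$ be targets at pairwise distance greater than $2\varepsilon$ in the test norm. Suppose their Gram matrix in $L^2(\mu^n)$ has norm at most $K$ at every permitted length $n$. Suppose every permitted query has expectation $c+\langle g,f_s\rangle$ under target $s$, where $c$ and $g$ do not depend on $s$ and $|g|\le1$. Then learning every target to error $\varepsilon$ with probability at least $1/2$ requires $Kq/\theta^2+1\ge L/2$.*

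*Proof.* Let the oracle answer $c$ whenever that answer is valid, and answer exactly otherwise. Fix the algorithm's random choices and consider the run in which every answer is $c$.

For each query, $\sum_s\langle g,f_s\rangle^2\le K$, so the answer $c$ is invalid for at most $K/\theta^2$ targets. All but $Kq/\theta^2$ targets therefore produce this same run. Its output is within $\varepsilon$ of at most one of them. Averaging over the target and the random choices proves the lemma. ∎

Take the vocabulary $[k]\times[m]$. Choose $s=(s_1,\dots,s_k)$, where each $s_a$ is a nonconstant row of the Sylvester–Hadamard matrix of order $m$. There are $(m-1)^k$ choices. Define
$$\phi^s_a(a',x)=\sqrt k\,s_a(x)\,\mathbf 1[a'=a],\qquad f_s(\mathbf h)=k^{k/2}\prod_{a=1}^k\Big(\frac1n\sum_i\phi^s_a(h_i)\Big).$$
For each $s$ the features are orthonormal, have mean zero, and satisfy $\sum_a(\phi_a^s)^2=k$. By the inequality of arithmetic and geometric means, $k^{k/2}z_1\cdots z_k$ has norm $1$ on the unit ball. Thus $f_s\in\mathcal T(k,k,\sqrt k)$. The same inequality, applied to the frequencies of the first coordinates of the tokens, gives $|f_s|\le1$.

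The features have disjoint supports, so
$$f_s(\mathbf h)=k^{k/2}n^{-k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_a\phi_a^s(h_{i_a}).$$
In $\langle f_s,f_{s'}\rangle$ only pairs of identical index tuples contribute. Indeed, an index used once gives a factor of mean zero, and an index used for two different values of $a$ gives zero. Hence
$$\langle f_s,f_{s'}\rangle_{L^2(\mu^n)}=\frac{k^k(n)_k}{n^{2k}}\,\mathbf 1[s=s'].$$
The Gram matrix has norm at most $1$ at every length. At length $k$, distinct targets are at distance $\sqrt{2k!/k^k}>e^{-k/2}$.

For (b), a correlational query has expectation $\langle g,f_s\rangle$, so Lemma 3 applies with $K=1$. If $Y\in\{-1,1\}$ has conditional mean $f_s$, every query can be written as $g_0(\mathbf h)+Yg_1(\mathbf h)$ with $|g_1|\le1$, and the lemma applies again.

For (a), all labels vanish at lengths below $k$. At length $k$, the label is $\pm1$ when the first coordinates of the $k$ tokens are distinct, and is $0$ otherwise. This event does not depend on $s$. A query $g$ therefore has expectation
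$$c+\Big\langle\tfrac12\big(g(\cdot,1)-g(\cdot,-1)\big),\,f_s\Big\rangle$$
with $c$ independent of $s$. Lemma 3 with $K=1$ completes the proof. ∎

### A.7 Proof of Proposition 1

For each given length $n$ and each integer $0\le w\le n$, set $\rho(1-2w/n)=(-1)^w$. This is consistent: if $w/n=w'/n'$ with $n$ and $n'$ odd, then $w\equiv w'\pmod2$. Extend $\rho$ by linear interpolation. At every given length, the target is then $f_s(\mathbf h)=\prod_is(h_i)$.

Let $L=\lfloor m^{n_0/3}\rfloor$. For large $m$, Hoeffding's inequality and a union bound give $L$ sign vectors with $|\langle s,s'\rangle|/m\le m^{-1/3}$ for all $s\ne s'$. At every given length $n$,
$$|\langle f_s,f_{s'}\rangle|=\big(|\langle s,s'\rangle|/m\big)^n\le1/L.$$
The Gram matrix therefore has norm at most $2$, and for large $m$ the targets are at pairwise distance greater than $1$.

The labels are $\pm1$, so every query has the form required by Lemma 3. That lemma gives
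$$q/\theta^2\ge L/4-1/2\ge m^{n_0/3}/8$$
for large $m$. ∎
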